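\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\so}{\widetilde{O}}
\newcommand{\MM}{\mathsf{MM}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Red}{\textsc{Reduce}}
\newcommand{\Mer}{\textsc{Merge}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title{Solving Sparse Integer Linear Systems\\ by Lattice Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a Las Vegas algorithm for the exact solution of a non-singular
$n\times n$ integer system with $\so(n)$ non-zero coefficients of $L$
bits. It lifts many right-hand sides to low $p$-adic precision and
recovers an integer matrix fraction by lattice reduction. For every
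$L$ it takes $\so(n^{2.268}L)$ bit operations and $\so(n^{1.733}L)$
working space. The previous bound in subquadratic space was
$\so(n^{2.5}L)$. When $L\ge n^{\nu}$ for a fixed $\nu>1/8$, the exponent
falls below the exponent $9/4$ of the best dense solver, with the space
still subquadratic in $n$. For $L\ge n^{0.73}$ the cost is
$\so(n^{2.19}L)$. Working space excludes the output, which is written
in a prime radix and never read. The analysis includes a proof that a
lattice basis of dimension $d$ and condition number $2^B$ can be reduced,
to within a factor $2^{O(d^{1+\eta})}$ for any fixed $\eta>0$, with
$\so(d^\omega B)$ bit operations when its entries have $O(B)$ bits.
\end{abstract}

\section{Introduction}

Let $A\in\ZZ^{n\times n}$ be non-singular and let $b\in\ZZ^{n}$. We
consider the computation of the rational vector $A^{-1}b$ when $A$ is
\emph{sparse}, which here means that it has $\so(n)$ non-zero entries.
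Write $\norm{\cdot}$ for the largest absolute value of an entry, take
logarithms in base two, and put
\[
  L=\lceil\log(n(\norm A+\norm b))\rceil .
\]
The notation $\so$ hides powers of the logarithms of the dimension and
of the bit length. The solution can occupy about $n^2L$ bits.

Dixon's $p$-adic lifting \cite{Dix} solves the problem with
$\so(n^3L)$ bit operations. Eberly, Giesbrecht, Giorgi, Storjohann and
Villard \cite{E06} reduced this to $\so(n^{2.5}L)$ for sparse matrices
by applying $A^{-1}\bmod p$ through a block-Hankel factorization. Their
theorem assumed a conjecture on block projections, which they proved in
\cite{E07}. If its digits are written out as they appear, their lifting
needs only $\so(n^{1.5}+nL)$ bits of memory.

The best published running time is that of a dense method. Storjohann's
high-order lifting \cite{Sto}, made deterministic in \cite{BLS}, costs
$\so(n^\omega L)$ if $n\times n$ matrices can be multiplied with
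$O(n^\omega)$ operations. Any $\omega>9/4$ is now admissible
\cite{OAI,AVZ}. That method stores dense matrices, and so needs about
$n^2L$ bits of memory. To our knowledge, $5/2$ has remained the best
exponent attained in working space subquadratic in $n$.

The faster sparse solvers of Peng and Vempala \cite{PV} and of Kelner
\cite{Kel} return approximations. Kelner's bound is nearly quadratic
for polynomial accuracy and condition number, but it becomes cubic at
the accuracy that determines the exact solution. Liu, Nguyen and Yang
\cite{LNY} obtain entrywise approximations in nearly linear space, at a
cubic cost.

Our main result is Theorem~\ref{thm:main}. Fix $0\le\nu\le0.73$ and
$\eps>0$, and suppose that $L\ge n^\nu$. Then any non-singular sparse
system can be solved with an expected $\so(n^{\tau(\nu)+\eps}L)$ bit
operations, where
\begin{equation}\label{eq:tau}
  \tau(\nu)=4+\nu-\sqrt{(1+\nu)(3+\nu)},
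\end{equation}
in working space subquadratic in $n$. Table~\ref{tab} gives some values.
For $\nu>1/8$, and matrices whose entries have about $L$ bits, this
improves on the dense solver in both time and space. For shorter entries
we do not beat the dense running time. There the improvement is from
$5/2$ to $4-\sqrt3$ among algorithms with subquadratic working space.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Method & Restriction & Bit operations & Working space\\
\hline
Block-Hankel lifting \cite{E06,E07} & none & $n^{2.5}L$ & $n^{1.5}+nL$\\
Dense lifting \cite{Sto,OAI} & none & $n^{2.25}L$ & $n^2L$\\
\hline
This paper & none & $n^{2.268}L$ & $n^{1.733}+n^{1.5}L$\\
 & $L\ge n^{1/3}$ & $n^{2.226}L$ & $n^{1.667}L$\\
 & $L\ge n^{0.73}$ & $n^{2.19}L$ & $n^{1.865}L$\\
 & $L\ge n^{0.817}$ & $n^{2.184}L$ & $n^{2}L$\\
\hline
\end{tabular}
\caption{Exact sparse solvers, omitting logarithms and factors $n^\eps$.}
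\label{tab}
\end{table}

The output consists of the least common denominator $g$ of $A^{-1}b$
and the integer vector $gA^{-1}b$. The vector is given by its balanced
digits in radix $p$, for a small odd prime $p$ chosen by the algorithm.
Each digit is written once, not necessarily in order, to an array which
is never read and is not counted as working space. Converting this
output to reduced binary fractions costs $\so(nL)$ per coordinate, so
the time bounds do not depend on this convention.

Ordinary lifting treats one vector at a time, and so gains nothing from
fast matrix multiplication. We instead lift about $r$ right-hand sides
to a precision of $O(nL/r)$ bits. From a projection of the result we
recover a fraction $A^{-1}V=ND^{-1}$ whose integer entries also have
$O(nL/r)$ bits. The denominator $D$ then splits the long solution into
$O(r)$ short pieces, which are lifted together. This is an integer
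counterpart of the use of polynomial matrix fractions in the block
Wiedemann method \cite{Cop} and in Villard's resultant algorithm
\cite{Vil}. For one right-hand side, Bright and Storjohann \cite{BS}
used lattice reduction to save a constant factor in the precision.

Two things have to be proved. First, such a fraction must exist, and be
determined by the projection, whatever the Smith form and the condition
number of $A$. This is done in Section~\ref{sec:proj}. Second, it must
be found quickly. The best proven bound we know for LLL-type reduction
of a $d$-dimensional basis with $B$-bit entries is the
$O(d^{4+\eps}B^{1+\eps})$ of Neumaier and Stehl\'e \cite{NS}, which is
too large for our bounds. Kirchner, Espitau and Fouque \cite{KEF} and
Ryan and Heninger \cite{RH} give recursive algorithms that run in about
matrix multiplication time under heuristic assumptions. In
Section~\ref{sec:lat} we prove such a bound, for a slightly weaker
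approximation factor. Section~\ref{sec:solver} presents the solver and
Section~\ref{sec:block} chooses its parameters.

\paragraph{Matrix products.}
Let $\MM(i,j,l)$ be the cost of multiplying an $i\times j$ matrix by a
$j\times l$ matrix. We use the following case of the rectangular bounds
of Uzna\'nski \cite{Uzn}, in the form proved over every field in
\cite[Theorem~1.2]{AVZ}. For $\gamma\ge\alpha/2>0$, and the three
dimensions in any order,
\begin{equation}\label{eq:mm}
  \MM(n^\alpha,n^\alpha,n^\gamma)
  =O\bigl(n^{\alpha+\gamma+\alpha^2/(4\gamma)+\eps}\bigr).
\end{equation}
Such a bound is realized by recursion on a fixed bilinear scheme over
$\QQ$. After clearing its denominators, a product with $B$-bit entries
costs $\so(\MM\cdot B)$ bit operations. A depth-first evaluation uses
space softly linear in the size of the operands and the result, up to a
factor $n^\eps$ for padding in the rectangular case.

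\section{Block projections over the integers}\label{sec:proj}

In this section we use the following notation:
\begin{itemize}
\item $r$ is a blocking factor with $100\le r<n/3$ and $r^2\log n\le nL$;
\item $k=nL/r$, so that $k\ge L$ and $k\ge r\log n$;
\item $a=2^L$, $Q_1=100n$ and $Q_2=40n^2aQ_1$.
\end{itemize}
The spectral norm satisfies $\norm A_2\le a$. A matrix is \emph{short}
if its entries are bounded by $2^{O(k)}$, with an absolute constant in
the exponent. The successive minima of a lattice are denoted by
$\lambda_i$.

A \emph{random block of order $j$} is a matrix $[V_1\,|\,V_2]$, where
$V_i$ is $n\times j$ and has independent uniform entries in
$\{1,\dots,Q_i\}$. Put $c=2r+1$. We take
\[
  V=[\,b\,|\,V_1\,|\,V_2\,]\in\ZZ^{n\times c},\qquad
  U^T=[\,U_1^T\,|\,U_2^T\,]\in\ZZ^{n\times 6r},
\]
from independent random blocks of orders $r$ and $3r$. The pair $(U,V)$
is \emph{faithful} if the following hold.
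\begin{enumerate}
\item $AN_0=VD_0$ for short integer matrices $N_0,D_0$, with $D_0$
  non-singular.
\item $N_1A=D_1U$ for short integer matrices $N_1,D_1$, with $D_1$
  non-singular.
\item Let $y\in\ZZ^c$ and $\xi=A^{-1}Vy$. If $U\xi$ is integral, so is
  $\xi$. If $y$ and $U\xi$ are short, so is $\xi$.
\end{enumerate}

\begin{prop}\label{prop:faithful}
The pair $(U,V)$ is faithful with probability at least $0.95$.
\end{prop}

\subsection{Constructing short fractions}

The first half of a random block removes the very small singular values
of $A$. The second half spreads the determinant evenly over the columns
of the denominator. Random perturbations of low rank were used for
integer determinants in \cite{EGV}, and the volume and duality arguments
below are standard for random lattices. Throughout, $j\in\{r,3r\}$.

\begin{lem}\label{lem:cond}
There is a matrix $E$ made of $j$ rows of $I_n$ such that, with
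probability at least $0.99$ over $V_1\in\{1,\dots,Q_1\}^{n\times j}$, the
matrix $A'=A+aV_1E$ has a short inverse.
\end{lem}

\begin{proof}
Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$. The
compound matrix of order $n-j$ has spectral norm
$\sigma_1\cdots\sigma_{n-j}$ and dimension at most $n^j$. So $A$ has a
minor $\mu$ of order $n-j$ with
$|\mu|\ge n^{-j}\sigma_1\cdots\sigma_{n-j}$. Let $E$ select the columns
outside this minor. Then $\det A'$ is a multilinear polynomial of degree
$j$ in the entries of $V_1$, and one of its monomials $x_1\cdots x_j$ has
coefficient $\pm a^j\mu$.

Fix all the other variables, which leaves this coefficient unchanged.
For reals $u\ne0$ and $v$, at most one integer $x$ satisfies
$|ux+v|<|u|/2$. Applying this to $x_1,\dots,x_j$ in turn gives
$|\det A'|\ge(a/2)^j|\mu|$, except with probability $j/Q_1\le0.01$.

Now $\norm{A'}_2\le2anQ_1$, and $\sigma_{i+j}(A')\le\sigma_i$ because
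$A'-A$ has rank at most $j$. Hence
\[
 \sigma_n(A')\ \ge\
 \frac{|\det A'|}{(2anQ_1)^j\,\sigma_1\cdots\sigma_{n-j-1}}
 \ \ge\ \frac{\sigma_{n-j}}{(4n^2Q_1)^j}.
\]
From $1\le|\det A|\le a^{n-j-1}\sigma_{n-j}^{\,j+1}$ we get
$\sigma_{n-j}\ge a^{-n/j}$. Thus
$\log\norm{A'^{-1}}_2\le nL/j+O(j\log n)=O(k)$.
\end{proof}

\begin{lem}\label{lem:unif}
Let $M\in\ZZ^{n\times n}$ be non-singular with $\norm M\le2aQ_1$. Let
$\theta\in\QQ^n$ have least common denominator $q$, with $\theta^TM$
integral. For $v$ uniform in $\{1,\dots,Q_2\}^n$, each value of
$\theta^Tv\bmod1$ has probability at most $1.2/q$.
\end{lem}

\begin{proof}
Consider the points of one coset of $M\ZZ^n$ in the sampling box. The
translates of $M[0,1)^n$ by these points are disjoint, and lie in a cube
of side $Q_2+2n\norm M\le Q_2(1+1/(10n))$. So the coset has probability
at most $e^{0.1}/|\det M|$. The map $v\mapsto\theta^Tv$ induces a
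homomorphism from $\ZZ^n/M\ZZ^n$ onto $q^{-1}\ZZ/\ZZ$, and each fibre
consists of $|\det M|/q$ cosets.
\end{proof}

\begin{lem}\label{lem:frac}
Let $W$ be a random block $[V_1\,|\,V_2]$ of order $j$, with or without
the extra column $b$. With probability at least $0.98$, the conclusion
of Lemma~\ref{lem:cond} holds and $AN=WD$ for short integer matrices
$N,D$, with $D$ non-singular.
\end{lem}

\begin{proof}
Fix $V_1$ such that $A'$ has a short inverse. Put
$\Delta=|\det A'|=2^{O(nL)}$ and $K=4(100\Delta)^{1/j}=2^{O(k)}$. Let $w$
be the number of columns of $W$. The lattice
$\Lambda'=\{y\in\ZZ^w: A'^{-1}Wy\in\ZZ^n\}$ has dual
\[
  \ZZ^w+\{W^T\theta:\ \theta^TA'\text{ integral}\}.
\]
There are $\Delta$ such vectors $\theta$ modulo $\ZZ^n$. Suppose that
$\theta$ has denominator $q>K$. At most $2q/K+1\le3q/K$ elements of
$q^{-1}\ZZ/\ZZ$ are within $1/K$ of zero. By Lemma~\ref{lem:unif}, the
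probability that all entries of $V_2^T\theta$ are within $1/K$ of an
integer is at most $(3.6/K)^j\le1/(100\Delta)$. With probability at
least $0.99$ this happens for no such $\theta$.

Every non-zero dual vector then has an entry of absolute value at least
$1/K$. We have just seen this for $q>K$, and for $q\le K$ the entries
are multiples of $1/q$. The transference theorem \cite{Ban} states that
$\lambda_w(\Lambda')\lambda_1(\Lambda'^*)\le w$. So there is a short
non-singular matrix $D'$ with columns in $\Lambda'$.

The matrix $N=A'^{-1}WD'$ is integral and short. Moreover
$AN=WD'-aV_1EN=WD$, where $D$ is obtained from $D'$ by subtracting $aEN$
from the rows that correspond to $V_1$. If $Dy=0$, then $Ny=0$ because
$A$ is non-singular. It follows that $D'y=0$, and so $y=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:faithful}]
Lemma~\ref{lem:frac}, applied to $(A,V)$ and to $(A^T,U^T)$, gives
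properties 1 and~2 with probability at least $0.96$. It also gives a
matrix $A+aE^TU_1$ with a short inverse. The identity
$(A+aE^TU_1)\xi=Vy+aE^TU_1\xi$ proves the second part of property~3.

For the first part, fix $V$ and let $\mathcal H$ be the subgroup of
$\QQ^n/\ZZ^n$ generated by the $c$ columns of $A^{-1}V$. It suffices that
$\xi\mapsto U_2\xi\bmod1$ be injective on $\mathcal H$. If it is not, it
kills an element of prime order $q$. There are fewer than $q^c$ elements
of that order. By Lemma~\ref{lem:unif} with $M=A^T$, the probability of
failure is at most
\[
  \sum_{q\ge2}q^{2r+1}(1.2/q)^{3r}=\sum_{q\ge2}q\,(1.728/q)^r<0.01 .
  \qedhere
\]
\end{proof}

\subsection{Recovering the denominator}

Let $\Lambda=\{y\in\ZZ^c: A^{-1}Vy\in\ZZ^n\}$. For an integer $P$ coprime
to $\det A$, put
\begin{equation}\label{eq:M}
  F=UA^{-1}V\bmod P,\qquad
  M=\begin{bmatrix}I_c&0\\F&P\,I_{6r}\end{bmatrix}.
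\end{equation}

\begin{cor}\label{cor:recover}
There is an absolute constant $C$ with the following property. Let
$(U,V)$ be faithful and $P\ge2^{Ck}$. Let $m_1,m_2,\dots$ be a basis of
the column lattice of $M$ with $\norm{m_i}_2\le2^k\lambda_i$. Then the
first $c$ rows of $[m_1|\cdots|m_c]$ form a basis $D$ of $\Lambda$, and
both $D$ and $N=A^{-1}VD$ have entries less than $P/c$ in absolute
value.
\end{cor}

\begin{proof}
The lattice consists of the integer vectors $(y,z)$ with
$z\equiv Fy\bmod P$. It contains all integer points of the
$c$-dimensional space $\mathcal G=\{(y,z):z=UA^{-1}Vy\}$. Property~1
gives $c$ independent short ones, namely the columns of $(D_0,UN_0)$. So
$m_1,\dots,m_c$ are short, with a constant independent of $P$.

If $(y,z)$ is one of these, then $D_1z-N_1Vy=D_1(z-UA^{-1}Vy)$ is a short
integer vector divisible by $P$. For $C$ large enough it is zero, and
$(y,z)\in\mathcal G$. Being part of a basis, $m_1,\dots,m_c$ therefore
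generate all integer points of $\mathcal G$. By property~3 these points
project bijectively onto $\Lambda$, and $N$ is short. Increasing $C$ if
necessary gives the last claim.
\end{proof}

\section{Lattice reduction}\label{sec:lat}

This section is independent of the previous one.

\begin{thm}\label{thm:lat}
Fix $\eta>0$. Let $M\in\ZZ^{d\times d}$ satisfy
$\norm M_2,\norm{M^{-1}}_2\le2^B$, where $B\ge\log^2d$. A basis
$m_1,\dots,m_d$ of the column lattice of $M$ with
$\norm{m_i}_2\le2^{O(d^{1+\eta})}\lambda_i$ for all $i$ can be computed
deterministically with $\so(d^\omega B)$ bit operations and $\so(d^2B)$
space.
\end{thm}

The recursion on overlapping blocks follows \cite{NS,KEF}. The use of
Seysen's size reduction \cite{Sey} comes from \cite{KEF}, and the idea of
letting the Gram--Schmidt profile set the precision comes from
\cite{KEF,RH}. What we add is the choice of the subproblems and
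Lemma~\ref{lem:round}, which lets us bound the sum of their precisions
in the worst case. Tolerances are expressed in terms of $d$, which we
assume large; otherwise replace it in them by a large constant.

\subsection{Profiles and size reduction}

Let $G$ be the Gram matrix of a basis. Its \emph{profile} is the
sequence $\ell_1,\ell_2,\dots$, where $2^{\ell_x}$ is the squared length
of the $x$th Gram--Schmidt vector. On an interval $I$ of indices, the
\emph{range} is $\max\ell_x-\min\ell_x$ and the \emph{drop} is
$\max_{x\le y}(\ell_x-\ell_y)$.

Let $G_I$ be the Gram matrix of the vectors indexed by $I$, projected
orthogonally to all earlier vectors. It is a Schur complement in a
leading block of $G$, and its profile is $(\ell_x)_{x\in I}$. A
unimodular change of the vectors indexed by $I$ acts on $G_I$ by
congruence and leaves the profile outside $I$ unchanged. A unit upper
triangular change leaves the whole profile unchanged.

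Write $G'\approx_\zeta G$ if $2^{-\zeta}G\preceq G'\preceq2^\zeta G$ as
quadratic forms. This relation is preserved by congruence. It is also
preserved on passing to $G_I$, whose values are minima of values of $G$.
So the two profiles agree to within $\zeta$ in \emph{every} basis. We
call a positive definite matrix \emph{$\beta$-bounded} if its eigenvalues
lie between $2^{-O(\beta)}$ and $2^{O(\beta)}$ and its entries are dyadic
numbers of $O(\beta)$ bits.

\begin{lem}\label{lem:num}
Let $G$ be $\beta$-bounded of order $w\le d$, with $\beta\ge\log^2d$.
With $\so(w^\omega\beta)$ bit operations and $\so(w^2\beta)$ space we can
compute:
\begin{itemize}
\item[(a)] for a given interval $I$, a $\beta$-bounded matrix
  $G'\approx_{1/d}G_I$;
\item[(b)] the profile to within $1/4$, and a unit upper triangular
  integer matrix $T$ such that $G'=T^TGT$ satisfies
  \[
   \log G'_{ii}\le\max_{x\le i}\ell_x+O(\log^2d),\qquad
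   G'\succeq 2^{\min\ell_x-O(\log^2d)}I_w .
  \]
\end{itemize}
\end{lem}

\begin{proof}
We first compute $G^{-1}$ to within $2^{-h}$, where $h$ is a large
multiple of $\beta$. Split $G$ into halves. Recursively invert $G_{11}$,
and then the resulting rounded symmetric approximation to
$G_{22}-G_{21}G_{11}^{-1}G_{12}$. The eigenvalues of both matrices lie
between the extreme eigenvalues of $G$, up to $2^{-h+O(\beta)}$. The block
inversion formula gives an approximate inverse $Z$ with error
$2^{-h+O(\beta)}$. Since
\[
  G^{-1}-(2Z-ZGZ)=(G^{-1}-Z)\,G\,(G^{-1}-Z),
\]
one Newton step followed by rounding restores the error $2^{-h}$. Each
node of the recursion makes $O(1)$ products on $O(\beta)$-bit numbers.
Inverting the block that precedes $I$ gives (a).

For (b), let $I$ be the second half. Recursively obtain $T_1$ from
$G_{11}$, and $T_2$ from the approximation (a) to $G_I$. The leaves of
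this recursion give the profile to within $\lceil\log d\rceil/d$. Let
$\widehat G$ be the result of applying $\diag(T_1,T_2)$ to $G$. Round an
approximation of $\widehat G_{11}^{-1}\widehat G_{12}$ to an integer
matrix, and subtract these combinations of the first half from the
second half. The result is
\[
  G'=R^T\diag(T_1^TG_{11}T_1,\ T_2^TG_IT_2)\,R,\qquad
  R=\begin{bmatrix}I&Y\\0&I\end{bmatrix},\quad\norm Y\le1 .
\]
Each of the $\lceil\log w\rceil$ levels thus loses a factor $d^{O(1)}$ in
each of the two inequalities. Finally
$\norm T_2^2\le\norm{G'}_2\norm{G^{-1}}_2$, so all numbers have
$O(\beta)$ bits.
\end{proof}

\subsection{The recursive procedure}

Fix an even constant $t\ge72$ with $\log(10t)/\log(t/2)<1+\eta$. Put
\[
  w_j=2(t/2)^j,\qquad S_0=\lceil\log^2d\rceil\ge8,\qquad S_j=(10t)^jS_0 .
\]
From now on $\ell_x$ is the true profile of the \emph{current basis}.
This is the basis obtained by composing all transformations made so far,
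at all levels of the recursion. A call $\Red(j,I)$ receives an interval
with $|I|\le w_j$, and must make the drop on $I$ at most $S_j$. Its
\emph{size} $\beta$ is $S_0$ plus the range on $I$ when it starts. The
call can estimate each difference $\ell_x-\ell_y$ with $x,y\in I$ to
within $1$, as explained in Section~\ref{ssec:cost}.

\medskip\noindent
$\Red(0,I)$. If the estimated drop exceeds $S_0-1$, apply Gauss
reduction to the two projected vectors.

\medskip\noindent
$\Red(j,I)$ for $j\ge1$.
\begin{enumerate}
\item If $|I|\le w_{j-1}$, call $\Red(j-1,I)$ and return.
\item Put $u=w_{j-1}/2=w_j/t$. Cut $I$ as evenly as possible into
  $q=\lceil|I|/u\rceil\le t$ consecutive blocks $I_1,\dots,I_q$. Their
  lengths lie in $[u/2,u]$. Call $\Red(j-1,I_i)$ for each $i$.
\item While the estimated drop on $I$ exceeds $S_j-1$, perform a
  \emph{round}: run $\Mer(i)$ for $i=1,\dots,q-1$, and then for
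  $i=q-1,\dots,1$.
\end{enumerate}

\noindent
$\Mer(i)$. Flag each pair $(x,y)\in I_i\times I_{i+1}$ for which the
estimate of $\ell_x-\ell_y$ exceeds $S_{j-1}-1$. If there is one, call
$\Red(j-1,J)$ on the smallest interval $J$ containing all flagged pairs.

\medskip
Only the Gauss reductions change the profile. Before one of them,
$\ell_x-\ell_{x+1}>S_0-2\ge6$. After it, this difference is at most
$\log(4/3)+1<2$, allowing for the approximate Gram matrix. The sum
$\ell_x+\ell_{x+1}$ is unchanged, and no non-zero lattice vector is
shorter than both Gram--Schmidt vectors. So the step replaces a pair
$\ell_x>\ell_{x+1}$ by two numbers in $[\ell_{x+1},\ell_x]$ with the same
sum. We call this an \emph{exchange}. As in \cite{LLL}, we measure
\emph{progress} by the decrease of
\[
  \Pi=\sum_{x=1}^d(\ell_1+\dots+\ell_x).
\]

\begin{lem}\label{lem:mono}
Consider a sequence of exchanges inside an interval $I$ whose initial
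drop is $\delta>0$.
\begin{itemize}
\item[(a)] Sums and maxima over prefixes of $I$ never increase, and
  minima over suffixes never decrease. In particular the range and the
  drop never increase.
\item[(b)] The progress is at most $|I|^2\delta$. If some prefix sum
  falls by $\Delta$, the progress is at least $\Delta^2/(2\delta)$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) is immediate for a single exchange. By (a), $\ell_x$ stays
between the initial values of $\min_{y\ge x}\ell_y$ and
$\max_{y\le x}\ell_y$, taken in $I$. So it moves by at most $\delta$. Let
$f_x\ge0$ be the fall of the prefix sum ending at $x$. Then
$|f_x-f_{x-1}|\le\delta$, $f$ vanishes outside $I$, and the progress is
$\sum f_x$. This is at most $|I|^2\delta$, and at least
$\sum_{0\le i\le\Delta/\delta}(\Delta-i\delta)\ge\Delta^2/(2\delta)$.
\end{proof}

We now argue by induction on $j$. Assume that calls at level $j-1$
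terminate and meet their goal, and write $S=S_{j-1}$.

\begin{lem}\label{lem:merge}
After Step 2, and after every merge, each block has drop at most $S$.
Just after $\Mer(i)$, the drop on $I_i\cup I_{i+1}$ is at most $S$. In a
round that starts with drop $\delta$, each call made by a merge has size
at most $2\delta$.
\end{lem}

\begin{proof}
Suppose that each block has drop at most $S$ before $\Mer(i)$. A pair
$x<y$ of $I_i\cup I_{i+1}$ not contained in $J$ lies in one block or is
unflagged, so $\ell_x-\ell_y\le S$. The call keeps the values on $J$
between their old minimum and maximum, so these inequalities persist.
It also establishes them inside $J$. This proves the first two claims.

Before the merge, put $\ell^+=\max_{I_i}\ell_x$ and
$\ell^-=\min_{I_{i+1}}\ell_y$. The first index $x_0$ of $J$ belongs to a
flagged pair, so $\ell_{x_0}>\ell^-+S-2$. Since $I_i$ has drop at most
$S$, all values on $J\cap I_i$ lie in $[\ell^--2,\ell^+]$. Symmetrically,
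those on $J\cap I_{i+1}$ lie in $[\ell^-,\ell^++2]$. The size is therefore
at most $\delta+4+S_0$. This is at most $2\delta$, because
$\delta>S_j-2$.
\end{proof}

The next lemma is the key step. It shows that two sweeps nearly sort the
profile, unless the mean of some block moves appreciably.

\begin{lem}\label{lem:round}
Let $\kappa=2^{-11}t^{-4}$. A round that starts with drop $\delta$ either
ends with drop at most $\delta/2$, or makes progress at least
$\kappa w_j^2\delta$.
\end{lem}

\begin{proof}
Let $\Delta$ be the largest fall of a prefix sum during the round, and
let $\mu_i$ be the mean of the profile on $I_i$ at its start. Throughout
the round this mean stays within $\gamma=2\Delta/u$ of $\mu_i$. Just after
$\Mer(i)$, no value on $I_i$ exceeds a value on $I_{i+1}$ by more than
$S$. Hence
\begin{equation}\label{eq:means}
  \mu_i\le\mu_{i+1}+S+2\gamma\qquad(1\le i<q).
\end{equation}
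Put $\Theta=t(S+2\gamma)$.

In the forward sweep, $I_i$ is last changed by $\Mer(i)$, which leaves
its values at most $\mu_{i+1}+\gamma+S$. By \eqref{eq:means}, at the end
of this sweep we have, for every $i<q$,
\begin{equation}\label{eq:pre}
  \ell_x\le\mu_{i+1}+\Theta\qquad(x\in I_1\cup\dots\cup I_i).
\end{equation}
Symmetrically, once $\Mer(i)$ has been run in the backward sweep,
\begin{equation}\label{eq:suf}
  \ell_y\ge\mu_i-\Theta\qquad(y\in I_{i+1}\cup\dots\cup I_q).
\end{equation}
Both bounds persist, by Lemma~\ref{lem:mono}(a).

Consider the moment just after $\Mer(i)$ in the backward sweep. Let $x$
lie in the first $i$ blocks and $y$ in the remaining ones. We claim that
$\ell_x-\ell_y\le2\Theta$. If $x\notin I_i$, use \eqref{eq:pre} for $i-1$
and \eqref{eq:suf} for $i$. If $y\notin I_{i+1}$, use \eqref{eq:pre} for
$i$ and \eqref{eq:suf} for $i+1$. Otherwise use Lemma~\ref{lem:merge}.
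The claim compares a prefix maximum with a suffix minimum, so it too
persists. Each block has drop at most $S$, and so the round ends with
drop at most
\[
  2\Theta=2tS+8t\Delta/u .
\]
Now $\delta>S_j-2\ge8tS$. If the final drop exceeds $\delta/2$, then
$\Delta>u\delta/(32t)$. By Lemma~\ref{lem:mono}(b), the progress is then
at least $u^2\delta/(2^{11}t^2)=\kappa w_j^2\delta$.
\end{proof}

\begin{cor}\label{cor:call}
A call at level $j\ge1$ of size $\beta$ makes $O(\log\beta)$ calls at
level $j-1$, and ends with drop at most $S_j$. If it makes progress
$\pi$, the sizes of those calls add up to at most
$9t\beta+4t\pi/(\kappa w_j^2)$.
\end{cor}

\begin{proof}
This is clear if Step 1 applies. Otherwise, from a moment when the drop
is $\delta$, the remaining progress is at most $w_j^2\delta$. Each later
round that ends with drop above $\delta/2$ makes progress at least
$\kappa w_j^2\delta/2$. So within $2/\kappa+1$ rounds the drop halves or
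the loop stops. This proves the first assertion.

The rounds that halve the drop have initial drops adding up to at most
$2\beta$. By Lemma~\ref{lem:round}, the initial drops of the other rounds
add up to at most $\pi/(\kappa w_j^2)$. A round with initial drop
$\delta$ makes at most $2t$ calls, each of size at most $2\delta$.
Step~2 adds at most $t$ calls of size at most $\beta$.
\end{proof}

\subsection{Precision and cost}\label{ssec:cost}

\begin{proof}[Proof of Theorem~\ref{thm:lat}]
Let $j^*$ be least with $w_{j^*}\ge d$, and call
$\Red(j^*,\{1,\dots,d\})$. The initial profile lies in $[-2B,2B]$. So this
call has size $O(B)$, and the total progress is $O(d^2B)$.

A call of size $\beta$ on $I$ holds a fixed $\beta$-bounded matrix $G_0$,
and the product $T$ of the transformations it has applied. It forms
$T^TG_0T$ exactly. At the top level $G_0=M^TM$. To make a call of size
$\beta'$ on $J$, it approximates the block for $J$ by
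Lemma~\ref{lem:num}(a), size-reduces that block by
Lemma~\ref{lem:num}(b), and scales it by a power of two. The eigenvalues
are then $2^{\pm O(\beta')}$, with absolute constants. So rounding to
$O(\beta')$ bits changes the matrix by at most $\approx_{1/d}$. On
return, the caller applies both transformations to the positions in $J$,
and size-reduces its whole matrix.

Each level adds $2/d$ to the approximation parameter, and there are
$O(\log d)$ levels. Errors do not accumulate during a call, because
$\approx$ is preserved by congruence. So $T^TG_0T$ is within
$\approx_{1/4}$ of a fixed multiple of the true $G_I$. Together with
Lemma~\ref{lem:num}(b), this gives differences of the profile to within
$1$, as required.

The profile stays within its initial range. Therefore
$\beta'\le\beta$, the size-reduced matrix $T^TG_0T$ stays
$\beta$-bounded, and $\norm T\le2^{O(\beta)}$. A positive definite binary
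form with $O(\beta)$-bit coefficients can be Gauss-reduced, with its
transformation, in $\so(\beta)$ bit operations \cite{Sch}. By
Corollary~\ref{cor:call}, a call at level $j$ thus costs
$\so(w_j^\omega\beta)$, apart from its recursive calls, and stores
$\so(w_j^2\beta)$ bits. The space bound follows.

Let $\Sigma_j$ be the sum of the sizes of all calls at level $j$. These
calls run one after another, so their progress adds up to $O(d^2B)$.
Corollary~\ref{cor:call} and $w_{j-1}=2w_j/t$ give
\[
  w_{j-1}^2\Sigma_{j-1}\le\frac{36}{t}\,w_j^2\Sigma_j+O(d^2B).
\]
Since $t\ge72$, we have $w_j^2\Sigma_j=O(d^2B)$ at every level. The total
cost is $\sum_j\so(w_j^{\omega-2}d^2B)=\so(d^\omega B)$.

The final basis has drop at most $S_{j^*}=O(d^{1+\eta})$. After size
reduction,
\[
  \log\norm{m_i}_2^2\le\max_{x\le i}\ell_x+O(\log^2d)
  \le\min_{y\ge i}\ell_y+O(d^{1+\eta}).
\]
Among any $i$ independent lattice vectors, one lies outside the span of
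$m_1,\dots,m_{i-1}$. Hence $\log\lambda_i^2\ge\min_{y\ge i}\ell_y$, which
completes the proof.
\end{proof}

\section{Non-singular sparse solver}\label{sec:solver}

We return to the notation of Section~\ref{sec:proj}, with $A$ sparse. We
use a second blocking factor $s\le n$, and put $m=\lceil n/s\rceil$. We
assume that $n$ exceeds a suitable constant, since a system of bounded
dimension can be solved directly with $\so(L)$ bit operations. Residues
and digits for an odd modulus $X$ are \emph{balanced}, that is, less than
$X/2$ in absolute value.

The first lemma is the structured inverse of \cite{E06,E07}, applied to
a block of vectors.

\begin{lem}\label{lem:mod}
A precomputation of $\so(n^2+ns^{\omega-1}+nL)$ bit operations yields,
with probability at least $0.9$, a power $X$ of an odd prime
$p\nmid\det A$, with $L\le\log X=O(L)$, and the following capability.
Given $W\in\ZZ^{n\times O(r)}$ with $O(L)$-bit entries, we can compute
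$A^{-1}W\bmod X$ with
\[
  \so\bigl(L\,m\,(nr+\MM(s,s,r))\bigr)
\]
bit operations. The space used is $\so(n^{1+\eps}(s+rL))$.
\end{lem}

\begin{proof}
Within this proof, border $A$ with an identity block so that $n=ms$. The
leading minors of $A^TA$ are positive, and their product has $O(n^2L)$
bits. A random prime $p$ between $(nL)^3$ and $2(nL)^3$ divides none of
them, with probability $1-o(1)$.

Let $v=[I_s|\cdots|I_s]^T$, let $R=\diag(x_1I_s,\dots,x_mI_s)$, and put
$B=RA^TAR$. Over any field in which those leading minors are non-zero,
the determinant of $\mathcal K=[v|Bv|\cdots|B^{m-1}v]$ is a non-zero
polynomial in $x_1,\dots,x_m$ \cite[Theorem~2.1]{E07}. Its degree is
$O(n^2)$. So, with probability $1-o(1)$, random non-zero values modulo
$p$ make $\mathcal K$ invertible. Then $H=\mathcal K^TB\mathcal K$ is an
invertible block-Hankel matrix, and
\[
  A^{-1}\equiv R\,\mathcal K H^{-1}\mathcal K^TR\,A^T\pmod p .
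\]
The blocks $v^TB^iv$ of $H$ cost $\so(n^2)$ operations, keeping one block
$B^iv$ at a time. The inverse of $H$ is a difference of two products of
block triangular Hankel and Toeplitz matrices, and these factors can be
found with $\so(s^\omega m)$ operations \cite[Proposition~A.1]{E07}. That
computation halves the degree recursively on polynomial matrices of
dimension $O(s)$ and degree $O(m)$, so it uses $\so(ns)$ space.

For $O(r)$ vectors, applying $\mathcal K^T$ by iteration and $\mathcal K$
by Horner's rule costs $\so(mnr)$. Applying $H^{-1}$ takes four products
of polynomial matrices of degree $O(m)$. By evaluation and interpolation
these cost $\so(m\,\MM(s,s,r))$.

Finally let $X=p^e$, where $e$ is the least power of two with
$p^e\ge2^L$. To solve modulo $p^{2i}$, reduce $A$ and $W$ modulo $p^{2i}$,
find $Z=A^{-1}W\bmod p^i$, and solve again modulo $p^i$ with right-hand
side $(W-AZ)/p^i$. In total this makes $e=O(L)$ solves modulo $p$, and
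$\so(nrL)$ further bit operations.
\end{proof}

Let $\Gamma\in\ZZ^{c\times O(r)}$ have $X$-adic digits
$\Gamma_0,\Gamma_1,\dots$. By \emph{lifting $\Gamma$} we mean Dixon's
iteration for the right-hand side $V\Gamma$, fed one digit at a time:
\begin{equation}\label{eq:lift}
 R_0=0,\quad Z_i=A^{-1}(R_i+V\Gamma_i)\bmod X,\quad
 R_{i+1}=(R_i+V\Gamma_i-AZ_i)/X .
\end{equation}
We check that each division is exact. Then, even if the precomputation
was unlucky,
\begin{equation}\label{eq:inv}
  A\sum_{i<l}Z_iX^i+X^lR_l=V\sum_{i<l}\Gamma_iX^i .
\end{equation}

\begin{cor}\label{cor:lift}
We can perform $O(n/r)$ steps of \eqref{eq:lift}, keeping all the
products $UZ_i$, with
\[
  \so\Bigl(L\,\frac nr\,\bigl(mnr+m\,\MM(s,s,r)+\MM(n,r,r)\bigr)\Bigr)
\]
bit operations and $\so(n^{1+\eps}(s+rL))$ space.
\end{cor}

\begin{proof}
We have $\norm{R_{i+1}}\le\norm{R_i}/X+c\norm V+n\norm A$, so all entries
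have $O(L)$ bits. A step makes one use of Lemma~\ref{lem:mod} and one
product by each of $A$, $V$ and $U$. We discard $R_i$ and $Z_i$ after
use. The digits $\Gamma_i$ and the products $UZ_i$ occupy
$O((n/r)\,r^2L)=O(nrL)$ bits.
\end{proof}

\subsubsection*{P-adic scheme}

\noindent Input: a sparse non-singular $A\in\ZZ^{n\times n}$, and
$b\in\ZZ^n$.\\
Output: the least common denominator $g$ of $A^{-1}b$, and $z=gA^{-1}b$.

\begin{enumerate}
\item[(1)] Run the precomputation of Lemma~\ref{lem:mod}. Choose $U$ and
  $V$ as in Section~\ref{sec:proj}. Let $h$ be least with
  $P=X^h\ge2^{Ck}$.
\item[(2)] Lift $I_c$ for $h$ steps to obtain $F=UA^{-1}V\bmod P$.
\item[(3)] Reduce the basis \eqref{eq:M} by Theorem~\ref{thm:lat}, and
  extract $D$ as in Corollary~\ref{cor:recover}. Check that
  $c\norm D<P$.
\item[(4)] Compute $D^{-1}e_1=y/g$ in lowest terms, with $y\in\ZZ^c$, and
  check that $Dy=ge_1$. Write $y=\sum_{j=0}^{c}y_jP^j$ with balanced
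  digits, and put $Y=[y_0|\cdots|y_c]$.
\item[(5)] Lift $DY$ for $2h$ steps. Without storing them, define
  \[
    W=[w_0|\cdots|w_c]=\sum_{i<2h}Z_iX^i,\qquad z=\sum_{j}w_jP^j .
  \]
  Check that $R_{2h}=0$. Form $Uz$ from the products $UZ_i$, and check
  that $g$ and the entries of $Uz$ have no common factor.
\item[(6)] Output $g$. Repeat the lifting of Step 5 to output the digits
  of $z$, as described in the proof below.
\end{enumerate}
If a check fails, or if Steps 1--5 exceed a fixed multiple of the bounds
below, we start again.

\begin{thm}\label{thm:general}
Fix $\eta,\eps>0$. Let $s\le n$ and $n^{1/3}\le r<n/3$, with
$r^{2+2\eta}\le nL$. The scheme always outputs the correct $g$ and $z$.
It uses $\so(n^{1+\eps}(s+rL))$ working space, and its expected number of
bit operations is
\begin{equation}\label{eq:cost}
 \so\Bigl(L\Bigl(\frac{n^3}{s}+\frac{n^2}{rs}\,\MM(s,s,r)
  +\frac nr\,\MM(n,r,r)+nr^{\omega-1}\Bigr)+ns^{\omega-1}\Bigr).
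\end{equation}
\end{thm}

\begin{proof}
\emph{Correctness.} Suppose that all checks pass. By Cramer's rule and
$c\norm D<P$ we have $\norm y\le P^c$, so the expansion in Step~4 exists.
Also $\norm{DY}<P^2/2$, so $DY$ has at most $2h$ digits. Then
\eqref{eq:inv} and $R_{2h}=0$ give $AW=VDY$. Therefore
\[
  Az=VDy=gVe_1=gb .
\]
A common factor of $g$ and the entries of $z$ would divide $Uz$, so $g$
is minimal.

\emph{Probability of success.} For large $n$ we have $r^2\log n\le nL$,
and the approximation factor of Theorem~\ref{thm:lat} in dimension
$8r+1$ is at most $2^k$. With probability at least $0.85$, the
precomputation succeeds and $(U,V)$ is faithful. In that case
Corollary~\ref{cor:recover} applies, and the check in Step~3 passes.

Since $D$ is a basis of $\Lambda$, the number $g$ is the least positive
integer with $ge_1\in\Lambda$. This is the least common denominator of
$A^{-1}b$. The matrix $A^{-1}VDY=NY$ is integral, with
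$\norm{NY}<P^2/2$. So it equals $W$, and $R_{2h}=0$. If a prime $q$
divided both $g$ and $Uz$, then property~3 applied to $(g/q)e_1$ would
make $z/q$ integral, contradicting the minimality of $g$. So all checks
pass. By Markov's inequality, a sufficiently large time limit leaves each
attempt a success probability of at least $1/2$.

\emph{Cost.} We have $h=O(n/r)$ and $\log P=O(k)$.
Corollary~\ref{cor:lift} covers the liftings. The matrix \eqref{eq:M} and
its inverse have entries at most $P$. So Step~3 costs
$\so(r^\omega k)=\so(nr^{\omega-1}L)$, in space $\so(r^2k)=\so(nrL)$.

For Step~4 we use the Las Vegas solver of \cite{Sto}, which solves a
non-singular $c\times c$ system with $O(k)$-bit entries in an expected
$\so(c^\omega k)$ bit operations. It works with $O(\log c)$ matrices of
dimension $O(c)$ and entries of $O(k)$ bits, and then reconstructs $c$
rationals of $O(ck)$ bits. So its space is $\so(r^2k)$. The remaining
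radix conversions and gcds involve $O(r)$ numbers of $O(nL)$ bits, or
$O(r^2)$ numbers of $O(k)$ bits.

\emph{Output.} Write $w_j=w_j'+Pw_j''$, where $w_j'$ and $w_j''$ have $h$
digits each. With missing terms read as zero,
\[
  z=\sum_{j=0}^{c+1}(w_j'+w_{j-1}'')P^j .
\]
Run two copies of the lifting, one $h$ steps ahead of the other. At step
$i$ they supply digit $i$ of every $w_j'$ and every $w_j''$. So the $c+2$
segments of this addition can be processed together, from low digits to
high.

All carries lie in $\{-1,0,1\}$. In a first pass we record, for each
coordinate, each segment and each of the three possible incoming carries,
the outgoing carry. These tables have $O(nr)$ bits, and chaining them
determines the true incoming carries. A second pass writes the digits of
$z$, each converted to radix $p$, together with the final carry. Step~6
thus costs a constant number of liftings.
\end{proof}

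\section{The choice of blocking factors}\label{sec:block}

Increasing $s$ saves sparse products but enlarges the dense ones.
Increasing $r$ makes the dense products cheaper per vector. The
approximation factor of the lattice reduction limits $r$ to about
$\sqrt{nL}$, which is why the exponent depends on the length of the
entries.

\begin{thm}\label{thm:main}
Fix $0\le\nu\le0.73$ and $\eps>0$, and let $\tau(\nu)$ be as in
\eqref{eq:tau}. Let $A\in\ZZ^{n\times n}$ be non-singular with $\so(n)$
non-zero entries, let $b\in\ZZ^n$, and suppose that $L\ge n^\nu$. A Las
Vegas algorithm computes $A^{-1}b$ with an expected
\[
  \so\bigl(n^{\tau(\nu)+\eps}L\bigr)
\]
bit operations. Not counting its write-only output in radix $p$, it uses
\[
  \so\bigl(n^{4-\tau(\nu)+\eps}+n^{(3+\nu)/2+\eps}L\bigr)
\]
bits of space. The function $\tau$ is strictly decreasing, with
$\tau(0)=4-\sqrt3<2.268$, $\tau(1/8)=9/4$, $\tau(3/5)=11/5$ and
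$\tau(0.73)<2.19$.
\end{thm}

\begin{proof}
Put $\rho=(1+\nu)/2$ and
$\sigma=3-\tau(\nu)=2\sqrt{\rho^2+\rho}-2\rho$. Then $\sigma$ increases
strictly with $\rho$, and
\[
  \sigma^2/(4\rho)=1-\sigma,\qquad 0.5\le\rho\le0.865,\qquad
  0.732<\sigma<0.811 .
\]
In particular $\rho\ge\sigma/2$. For $r=n^\rho$ and $s=n^\sigma$, the
bound \eqref{eq:mm} gives the five terms of \eqref{eq:cost} the following
exponents of $n$, up to an arbitrarily small amount:
\[
  3-\sigma,\qquad 2+\frac{\sigma^2}{4\rho},\qquad 2+\frac{\rho^2}{4},
  \qquad 1+\frac{5\rho}4,\qquad 1+\frac{5\sigma}4 .
\]
The first two equal $\tau(\nu)>2.189$. The third is less than $2.188$, and
the last two are less than $2.1$.

Now take $s=\lceil n^\sigma\rceil$ and $r=\lfloor n^{\rho/(1+\eta)}\rfloor$.
Then $r^{2+2\eta}\le n^{1+\nu}\le nL$, so Theorem~\ref{thm:general}
applies. The exponents are continuous in $\rho$, and a small enough $\eta$
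gives the stated bounds.
\end{proof}

Two variants follow from the same analysis.

\begin{cor}
Let $A$ be sparse and non-singular, and fix $\eps>0$.
\begin{itemize}
\item[(a)] If $\so(n^{2+\eps}L)$ space is allowed, the time bound of
  Theorem~\ref{thm:main} holds for all $\nu\le\sqrt{2/3}$. In particular
  the expected cost is $\so(n^{2.184}L)$ when $L\ge n^{0.817}$.
\item[(b)] Using only a square matrix multiplication algorithm of
  exponent $\omega<3$, the expected cost is
  $\so(n^{(7+\omega)/4+\eps}L)$ for every $L$. With Strassen's algorithm
  this is $\so(n^{2.46}L)$.
\end{itemize}
\end{cor}

\begin{proof}
For (a), compute all the $V\Gamma_i$ in one product before each lifting,
and all the $UZ_i$ in one product after it. The third term of
\eqref{eq:cost} becomes $\MM(n,n,r)$, whose exponent is
$1+\rho+1/(4\rho)=2+\nu^2/(4\rho)$. This is at most $\tau(\nu)$ as long as
$\nu\le\sigma$, that is, for $\nu\le\sqrt{2/3}$. In this range the last
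two exponents stay below $2.14$. Finally
$\tau(\sqrt{2/3})=3-\sqrt{2/3}<2.184$.

For (b), take $r$ just below $\sqrt n$ as above, and $s=n^{(5-\omega)/4}$.
Cut all rectangular products into $r\times r$ blocks. The first two terms
of \eqref{eq:cost} then have exponent $(7+\omega)/4$. The third has
exponent $1+\omega/2\le(7+\omega)/4$, and the last two have exponent at
most $2$.
\end{proof}

\section*{Concluding remarks}

Lattice reduction allows one long $p$-adic lifting to be replaced by many
short ones, and these profit from fast matrix multiplication. For all
non-singular sparse systems this lowers the exponent $5/2$ of
\cite{E06,E07} while keeping the working space subquadratic. For entries
of $n^\nu$ bits with $\nu>1/8$ it also improves on the best known dense
bound. The results are asymptotic, and we have not implemented the
algorithm.

For entries of bounded length our exponent $4-\sqrt3$ is slightly above
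$9/4$. The obstacle is the restriction of $r$ to about $\sqrt{nL}$, which
comes from the approximation factor of the reduction and not from its
running time. A reconstruction of $D$ that avoided this restriction, at a
similar cost, would give the exponent $2.19$ for every entry length.

\end{document}
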